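\documentclass[onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\UH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Exact lower bounds for splitting algorithms via a hyperbolic
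distance, with applications to cocoercive equations and smooth convex
optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the dimension-free linear rates of
splitting algorithms for $0\in\cA x+\cB x$ can be improved. We let
$\cA$ and $\cB$ range independently over any two nontrivial classes of
maximally monotone operators on Euclidean spaces that are closed under
direct sums, orthogonal changes of variables, and translations. The
first class is uniformly strongly monotone and one of the two is
uniformly Lipschitz continuous. We prove that the best rate per pair of
calls, among all deterministic or randomized methods using forward
steps and resolvents with scalar step-sizes, is $e^{-d}$, where $d$ is
the hyperbolic distance between the scaled relative graphs of the
classes of $\cA$ and $-\cB$. Peaceman-Rachford splitting with two
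step-sizes attains this rate, and it is exactly optimal after every
iteration when the error is measured on its governing sequence. We
apply the result to the strongly monotone cocoercive equations and the
smooth strongly convex problems compared by Brice\~no-Arias and
Pustelnik. For both, no such method improves the recent rates of
Brice\~no-Arias, Rold\'an, and Taylor, and the equations need more
calls than the minimization problems by an explicit asymptotic factor
between $1$ and $2$.
\end{abstract}

\textbf{Keywords:} Lower complexity bounds, splitting algorithms,
cocoercive equations, smooth convex optimization, scaled relative
graph, hyperbolic geometry.

\section{Introduction}
\label{sec:intro}

Variational models in signal and image processing often lead to the
inclusion
\begin{equation}
\label{e:inc}
\text{find}\quad x\in\HH\quad\text{such that}\quad 0\in\cA x+\cB x,
\end{equation}
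where the monotone operators $\cA$ and $\cB$ are easy to handle one at
a time. When both can be activated by explicit or by proximal steps,
many algorithms are available and the user has to choose one.

Brice\~no-Arias and Pustelnik \cite{BP} study this choice when $\cA$ is
$\rho$-strongly monotone and $\alpha$-cocoercive and $\cB$ is
$\beta$-cocoercive. They compare linear rates of the explicit algorithm
and of the forward-backward (FBS), Peaceman-Rachford (PRS), and
Douglas-Rachford (DRS) splittings. Several of these rates are smaller
when the operators are gradients, and in that case FBS, PRS, and DRS
each have the best bound in some region of parameters. Smaller rates
have since been obtained by giving different step-sizes to the two
resolvents of PRS \cite{BR,BRT}.

All these results concern particular iterations. They leave open
whether inertia, memory, adaptive step-sizes, or randomization could do
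better, and whether the advantage of gradients belongs to the problem
or only to the algorithms that were compared. To settle these questions
one needs lower bounds that hold for all methods and have the exact
constant in the exponent. We obtain them from a single formula, which
applies far beyond cocoercive operators.

\vspace{.3cm}
\noindent\textbf{Contributions} --
Our main result, Theorem~\ref{t:main}, concerns any two nontrivial
classes of maximally monotone operators that are closed under direct
sums, orthogonal changes of variables, and translations, with the first
class uniformly strongly monotone and one of the two uniformly
Lipschitz continuous. The optimal dimension-free rate is $e^{-d}$,
where $d$ is the hyperbolic distance between two planar sets attached
to the classes. It is attained by PRS with two step-sizes, which are
read from the endpoints of the geodesic realizing $d$. The lower bound
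holds for randomized methods, and it persists when one of the operators
is completely known. The classes need not be defined by inequalities
between pairs of points, and no interpolation theorem is required for
them.

A second contribution is the application to the two problems of
\cite{BP}, for $\alpha\rho<1$. The rates of \cite{BR,BRT} are optimal,
and least squares with a Huber penalization are already a worst case
for minimization. A variant with increasing step-sizes reduces the
distance to the solution by a factor $\varepsilon$ within $2/d+8$ calls
of the smallest possible number, which is about
$(2/d)\log(1/\varepsilon)$. As $\varepsilon\to0$, cocoercive equations
need strictly more calls than minimization problems, but fewer than
twice as many.

Third, for cocoercive equations we find the optimal rate when the
step-size of $\cB$ is prescribed. Only one step-size allows the rate
$e^{-d}$, and the FBS rate $1/(1+2\beta\rho)$ of \cite{BP} is optimal
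among methods that activate $\cB$ explicitly.

\vspace{.3cm}
\noindent\textbf{Outline} --
Section~\ref{sec:prelim} introduces the geometric tools, the problem,
and the methods, and it reviews earlier work. The main theorem is
stated in Section~\ref{sec:main}. It is applied to cocoercive equations
in Section~\ref{sec:coco} and to smooth convex optimization in
Section~\ref{sec:opti}, where the two are compared. The longer proofs
are in the appendices.

\section{Preliminaries, problem, and state-of-the-art}
\label{sec:prelim}

In what follows $\HH$ is a Euclidean space of arbitrary finite
dimension. We refer to \cite{BC} for background on monotone operators.

\subsection{Monotone operator theory}

An operator $\cM\colon\HH\to2^{\HH}$ is identified with its graph
$\gra\cM\subset\HH^2$. A \emph{chord} of $\cM$ is a difference
$p=(x,u)$ of two points of $\gra\cM$. The operator is monotone,
$\rho$-strongly monotone, or $\alpha$-cocoercive if, on every chord,
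$\scal{x}{u}$ is at least $0$, $\rho\|x\|^2$, or $\alpha\|u\|^2$,
respectively. If $\cM$ is maximally monotone and $\gamma>0$, the
resolvent $J_{\gamma\cM}=(\Id+\gamma\cM)^{-1}$ is defined on $\HH$ and
is nonexpansive. For $p=(x,u)\in\HH^2$ and $\gamma\in\RR$ we write
$[p]_\gamma=x+\gamma u$. Then
\begin{equation}
\label{e:id}
\|[p]_\tau\|^2-\|[p]_{-\sigma}\|^2
=(\tau+\sigma)\big(2\scal{x}{u}+(\tau-\sigma)\|u\|^2\big).
\end{equation}

A class $\fA$ of maximally monotone operators, acting on Euclidean
spaces of various dimensions, is \emph{stable} if it is closed under
\begin{itemize}
\item direct sums $(x_1,x_2)\mapsto\cM_1x_1\times\cM_2x_2$,
\item changes of variables $\cM\mapsto S\cM S^{\top}$, where $S$ is a
bijective linear isometry, and
\item translations of the graph, $\cM\mapsto\cM(\cdot-x_0)+u_0$.
\end{itemize}
Strong monotonicity, cocoercivity, and Lipschitz continuity with given
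constants define stable classes. So do the properties of being affine,
of class $C^\infty$, $n$-cyclically monotone, or a subdifferential.
Intersections of stable classes are stable.

\subsection{Hyperbolic geometry}

The half-plane $\UH=\{\zeta\in\mathbb{C}\mid\im\zeta>0\}$ carries the
hyperbolic distance $d_{\UH}$, given by
\begin{equation}
\label{e:cosh}
\cosh d_{\UH}(a,b)=1+\frac{|a-b|^2}{2\im a\,\im b}.
\end{equation}
Its geodesics are the vertical half-lines and the half-circles centered
on $\RR$. We call $p=(x,u)$ \emph{regular} if $x$ and $u$ are linearly
independent, and we then set
\[
\zeta(p)=\frac{\scal{x}{u}+i\sqrt{\|x\|^2\|u\|^2-\scal{x}{u}^2}}
{\|u\|^2}\in\UH .
\]
For all real $\gamma$ and $\gamma'$,
\begin{equation}
\label{e:zeta}
\scal{[p]_\gamma}{[p]_{\gamma'}}
=\|u\|^2\re\big((\zeta(p)+\gamma)\overline{(\zeta(p)+\gamma')}\big).
\end{equation}
We denote by $\cG(\fA)$ the set of points $\zeta(p)$, where $p$ is a
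regular chord of an operator in $\fA$, and we put
$-\fB=\{-\cB\mid\cB\in\fB\}$. The part in $\UH$ of the scaled relative
graph of $\fA$, as defined by Ryu, Hannah, and Yin \cite{RHY}, is the
image of $\cG(\fA)$ under $\zeta\mapsto1/\overline{\zeta}$. This map is
an isometry of $\UH$, so distances do not depend on the convention.
With ours, points of the real axis are step-sizes.

Let $a$ and $b$ in $\UH$ satisfy $\re a>0\ge\re b$. The geodesic
through them is a half-circle with endpoints $-\tau<0<\sigma$. The
isometry $\varphi\colon\zeta\mapsto(\zeta-\sigma)/(\zeta+\tau)$ maps it
onto the imaginary half-axis, so that
\begin{equation}
\label{e:phi}
\varphi(a)=i\lambda_a,\qquad\varphi(b)=i\lambda_b,\qquad
\lambda_a/\lambda_b=e^{-d_{\UH}(a,b)}.
\end{equation}
By \eqref{e:zeta}, every regular $p$ satisfies
\begin{equation}
\label{e:ratio}
\|[p]_{-\sigma}\|=|\varphi(\zeta(p))|\,\|[p]_\tau\|,
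\quad\text{and}\quad
[p]_{-\sigma}\perp[p]_\tau\ \text{ if }\ \zeta(p)\in\{a,b\}.
\end{equation}

\subsection{Problem and algorithms}

\begin{problem}
\label{prob:gen}
Let $\fA$ and $\fB$ be stable classes such that $\cG(\fA)$ and
$\cG(\fB)$ are nonempty. Suppose that, for some $\rho>0$ and $L>0$, all
operators in $\fA$ are $\rho$-strongly monotone and all operators in
one of the two classes are $L$-Lipschitz continuous. Given $\cA\in\fA$
and $\cB\in\fB$ acting on the same space, the problem is to find
$\widehat{p}=(\widehat{x},\widehat{u})\in\gra\cA\cap\gra(-\cB)$.
\end{problem}

The point $\widehat{p}$ exists and is unique, as
Theorem~\ref{t:main}\eqref{t:up} also shows, and $\widehat{x}$ is the
solution to \eqref{e:inc}. The nonemptiness assumption is what we mean
by nontrivial. It only excludes classes in which a fixed combination of
$x$ and $u$ is constant on each graph, such as the translates of
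$\rho\Id$.

\vspace{.3cm}
\noindent\textbf{PRS with two step-sizes} --
For $\tau>0$ and $\sigma>0$, this algorithm iterates
$z_{k+1}=T_{\tau,\sigma}z_k$, where
\begin{equation}
\label{e:T}
T_{\tau,\sigma}=C_{\cB}\circ C_{\cA},\qquad
C_{\cA}=\Big(1+\frac{\sigma}{\tau}\Big)J_{\tau\cA}
-\frac{\sigma}{\tau}\Id,\qquad
C_{\cB}=\Big(1+\frac{\tau}{\sigma}\Big)J_{\sigma\cB}
-\frac{\tau}{\sigma}\Id.
\end{equation}
This is the operator studied in \cite{DP,BRT}, and PRS is the case
$\tau=\sigma$. Observe that $C_{\cA}$ maps $[p]_\tau$ to
$[p]_{-\sigma}$ for $p\in\gra\cA$, and that $C_{\cB}$ maps
$[p]_{-\sigma}$ to $[p]_\tau$ for $p\in\gra(-\cB)$. Hence the fixed
points of $T_{\tau,\sigma}$ are the vectors $[\widehat{p}]_\tau$, where
$\widehat{p}$ solves Problem~\ref{prob:gen}.

\vspace{.3cm}
\noindent\textbf{General methods} --
A \emph{call} to $\cM\in\{\cA,\cB\}$ at $x$ with step-size $\lambda>0$
returns $J_{\lambda\cM}x$. If $\cM\colon\HH\to\HH$ is single-valued,
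the step-size $0$ is also allowed, and the call returns $\cM x$. A
\emph{method} knows the two classes, the space, and an initial point
$z_0$. The operator, point, and step-size of each call, as well as the
output, are arbitrary Borel functions of the previous answers and of a
random seed. A \emph{$k$-method} is a method of one of the following
types:
\begin{itemize}
\item[(a)] it makes at most $2k$ calls in total, in any order;
\item[(b)] it knows $\cA$ completely and makes at most $k$ calls to
$\cB$;
\item[(c)] it knows $\cB$ completely and makes at most $k$ calls to
$\cA$.
\end{itemize}
Running $k$ iterations of any algorithm in \cite{BP}, or of its
inertial, variable step-size, or Anderson-accelerated versions, is a
$k$-method.

\subsection{State-of-the-art on rates and lower bounds}

Tight contraction factors of DRS and PRS under various assumptions are
given in \cite{Gis,GB,RTBG}. For smooth optimization, the bounds of
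\cite{BP} are shown in \cite{BPHG} to be attained, except for that of
DRS. The best rates we know for the two problems of \cite{BP} are due
to Brice\~no-Arias and Rold\'an \cite{BR} for minimization, and to
Brice\~no-Arias, Rold\'an, and Taylor \cite{BRT} for both. They are
shown there to be tight for the iterations under study. For symmetric
matrices, choosing two step-sizes through a M\"obius transformation is
classical in alternating direction methods \cite{Wach}.

Exact lower bounds for large families of methods are known for one
smooth strongly convex function \cite{DT}, for gradient steps combined
with proximal steps \cite{UTDT}, and for a single contraction or
resolvent \cite{PR}. When every term of a sum of functions has a
proximal oracle, the bounds of \cite{AS,WS} give the order of the
number of calls, but not the rate. We are not aware of an earlier lower
bound matching the rates of \cite{BRT}, nor of one that treats general
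classes.

We use several ideas from the literature. The hard instances of
\cite{AS,WS} force a method to alternate between two terms, gaining one
direction at a time. The link between scaled relative graphs of linear
operators and hyperbolic convexity comes from \cite{HRY,Pates}, and the
Euclidean separation of such graphs is used for feedback stability in
\cite{CFS}. Conditioning a random orthogonal matrix on previous
products is a standard tool in the analysis of message passing
\cite{RSF}.

\section{The optimal rate for stable classes}
\label{sec:main}

\begin{theorem}
\label{t:main}
In the context of Problem~\ref{prob:gen}, set
\begin{equation}
\label{e:d}
d=d_{\UH}\big(\cG(\fA),\cG(-\fB)\big)\qquad\text{and}\qquad
\omega=e^{-d}.
\end{equation}
Then $d>0$, and this distance is attained at a unique pair $(a,b)$ of
points of the closures in $\UH$ of the two sets. Let
$-\tau^*<0<\sigma^*$ be the endpoints of the geodesic through $a$ and
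$b$. The following hold:
\begin{enumerate}
\item\label{t:up}
For every $\cA\in\fA$ and $\cB\in\fB$ acting on the same space,
$T_{\tau^*,\sigma^*}$ is $\omega$-Lipschitz continuous.
\item\label{t:low}
Let $k\in\NN$, $\gamma\ge0$, and $\varepsilon>0$. For every $k$-method
there exist $\HH$, $\cA\in\fA$, $\cB\in\fB$, and $z_0\in\HH$ such that
$\|z_0-[\widehat{p}]_\gamma\|\le1$ and, with probability at least
$1-\varepsilon$, the output $z$ satisfies
\[
\|z-[\widehat{p}]_\gamma\|\ge\omega^k-\varepsilon .
\]
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendices~\ref{app:up}--\ref{app:low}.
With $\gamma=0$, part~\ref{t:low} says that no $k$-method reduces the
distance to $\widehat{x}$ by a factor smaller than $\omega^k$ on all
instances. With $\gamma=\tau^*$, the error is measured on the governing
sequence, as in \cite{BP}, and the two parts match: the minimax error
is exactly $\omega^k$, for every $k$.

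The reason for the match is \eqref{e:ratio}. With the optimal
step-sizes, each of $C_{\cA}$ and $C_{\cB}$ sends its worst direction
to an \emph{orthogonal} one. After taking many copies of an operator,
we can therefore rotate these output directions at random without
moving the input directions. The solution becomes a geometric series of
nearly orthogonal vectors, and a call reveals at most one of them,
whatever its step-size.

\begin{remark}
\begin{enumerate}
\item An additional assumption that preserves stability, such as
linearity or higher smoothness, improves the optimal rate only if it
increases $d$. Even then, the best method is still \eqref{e:T}, with
other step-sizes.
\item The dimension in part~\ref{t:low} grows with $k$ and
$1/\varepsilon$. The theorem says nothing about a fixed dimension,
about resolvents in a variable metric, or about assumptions that link
the two operators, such as commutation.
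\end{enumerate}
\end{remark}

\section{Cocoercive equations}
\label{sec:coco}

We now specialize to \cite[Problem~1]{BP}, leaving out the case
$\alpha\rho=1$, in which $\cA$ is a translate of $\rho\Id$.

\begin{problem}
\label{prob:coco}
Let $\alpha>0$, $\beta>0$, and $\rho\in\left]0,\alpha^{-1}\right[$.
Consider Problem~\ref{prob:gen} when $\fA$ consists of the
$\rho$-strongly monotone and $\alpha$-cocoercive operators from $\HH$
to $\HH$, and $\fB$ consists of the $\beta$-cocoercive ones.
\end{problem}

\begin{proposition}
\label{p:coco}
In the context of Problem~\ref{prob:coco}, set
\[
s=\max\Big\{\alpha,\frac{\beta}{1+2\beta\rho}\Big\}
\qquad\text{and}\qquad
\Lambda=\sqrt{\beta^2+2s\beta+s/\rho}.
\]
Then Theorem~\ref{t:main} holds with
$(\tau^*,\sigma^*)=(\Lambda+\beta,\Lambda-\beta)$ and
$(d,\omega)=(d_c,\omega_c)$, where
\begin{equation}
\label{e:wc}
\tanh d_c=\frac{s+\beta}{\Lambda}\qquad\text{and}\qquad
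\omega_c=\sqrt{\frac{\Lambda-s-\beta}{\Lambda+s+\beta}}.
\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{equation}
\label{e:lens}
\cG(\fA)=\{\zeta\in\UH\mid\re\zeta\ge\alpha,\
\re\zeta\ge\rho|\zeta|^2\},\qquad
\cG(-\fB)=\{\zeta\in\UH\mid\re\zeta\le-\beta\}.
\end{equation}
The inclusions $\subset$ restate the definitions, and each point
$\zeta$ is attained by the multiplication by $1/\zeta$ on
$\mathbb{C}=\RR^2$. The distance $\delta$ from $\zeta\in\cG(\fA)$ to
$\cG(-\fB)$ is realized along the half-circle centered at $-\beta$, and
$\sinh\delta=(\re\zeta+\beta)/\im\zeta$. For $\re\zeta=t$, it is
smallest when $|\zeta|^2=t/\rho$. Thus
\begin{equation}
\label{e:sinhc}
\sinh^2d_c=\min_{\alpha\le t<1/\rho}
\frac{\rho(t+\beta)^2}{t(1-t\rho)}.
\end{equation}
The derivative of this quotient has the sign of
$t(1+2\beta\rho)-\beta$, so the minimum is at $t=s$. The nearest point
$a$ satisfies $\re a=s$ and $|a+\beta|=\Lambda$. This gives
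\eqref{e:wc} and the endpoints $-\beta\pm\Lambda$.
\end{proof}

The constant $\omega_c$ is the rate of \cite[Theorem~6]{BRT}. What is
new in Proposition~\ref{p:coco} is that no method improves it. The
proof also applies with $\beta=0$ when $\fB$ contains all maximally
monotone operators. The PRS rate
$\sqrt{(1-\sqrt{\alpha\rho})/(1+\sqrt{\alpha\rho})}$ of \cite{Gis,BP}
is therefore optimal in that case.

In practice $\cB$ may be available with one step-size only, for
instance through a stored factorization or through forward steps. The
next result gives the exact cost of this restriction.

\begin{proposition}
\label{p:fixed}
In the context of Problem~\ref{prob:coco}, let $\sigma\ge0$, set
$\tau=\sigma+2\beta$, and set
\[
\omega(\sigma)=\max_{t\in\{\alpha,1/\rho\}}
\sqrt{\frac{t/\rho-2\sigma t+\sigma^2}{t/\rho+2\tau t+\tau^2}}.
\]
If $\sigma=0$, read $C_{\cB}=\Id-\tau\cB$ in \eqref{e:T}. The following
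hold:
\begin{enumerate}
\item\label{p:f1}
$T_{\tau,\sigma}$ is $\omega(\sigma)$-Lipschitz continuous.
\item\label{p:f2}
For methods of type {\rm(b)} whose calls all have step-size $\sigma$,
Theorem~\ref{t:main}\eqref{t:low} holds with $\omega(\sigma)$ in place
of $\omega$.
\item\label{p:f3}
$\omega(\sigma)>\omega_c$ if $\sigma\ne\sigma^*$. In particular,
$\omega(0)=1/(1+2\beta\rho)>\omega_c$.
\end{enumerate}
\end{proposition}

\noindent The proof is given in Appendix~\ref{app:fixed}. Bounds as in
part~\ref{p:f1} appear in \cite{BP,BRT}. For $\sigma=0$ and
deterministic methods, the rate in part~\ref{p:f2} can also be deduced
from \cite{PR} by taking $\cA=\rho\Id$. Thus FBS with step-size
$2\beta$ has the best rate among methods that are explicit in $\cB$,
and this rate is worse than the fully proximal one for all values of
the parameters.

\section{Smooth convex optimization}
\label{sec:opti}

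The second problem of \cite{BP} is the following.

\begin{problem}
\label{prob:opt}
Let $\alpha$, $\beta$, and $\rho$ be as in Problem~\ref{prob:coco}.
Consider Problem~\ref{prob:gen} when $\fA$ consists of the
$\alpha^{-1}$-Lipschitz gradients of $\rho$-strongly convex functions,
and $\fB$ consists of the $\beta^{-1}$-Lipschitz gradients of convex
functions.
\end{problem}

\subsection{Linear convergence rates}

\begin{proposition}
\label{p:opt}
In the context of Problem~\ref{prob:opt}, set
$\Lambda=\sqrt{(\alpha+\beta)(\rho^{-1}+\beta)}$. Then
Theorem~\ref{t:main} holds with
$(\tau^*,\sigma^*)=(\Lambda+\beta,\Lambda-\beta)$ and
$(d,\omega)=(d_o,\omega_o)$, where
\begin{equation}
\label{e:wo}
\tanh\frac{d_o}{2}=\frac{\alpha+\beta}{\Lambda}\qquad\text{and}\qquad
\omega_o=\frac{\sqrt{1+\beta\rho}-\sqrt{\rho(\alpha+\beta)}}
{\sqrt{1+\beta\rho}+\sqrt{\rho(\alpha+\beta)}}.
\end{equation}
\end{proposition}

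\begin{proof}
Every chord of an operator in $\fA$ satisfies
$\scal{u-\rho x}{x-\alpha u}\ge0$ \cite[Theorem~2.1.12]{Nes}. By
\eqref{e:zeta}, $\cG(\fA)$ lies in the disc with diameter
$[\alpha,1/\rho]$. It contains the bounding half-circle, which is
traced by the chords of $\diag(\rho,1/\alpha)$. Likewise, $\cG(-\fB)$
lies in $\{\re\zeta\le-\beta\}$, and the chords of $-\diag(1/\beta,0)$
trace the bounding half-line. The half-circle with center $-\beta$ and
radius $\Lambda$ is perpendicular to both boundaries. For the
corresponding map $\varphi$, they are the curves $|\varphi|=1$ and
$|\varphi|=|\varphi(\alpha)|
=(\Lambda-\alpha-\beta)/(\Lambda+\alpha+\beta)$. The result follows
from \eqref{e:phi}.
\end{proof}

The rate $\omega_o$ is that of \cite{BR} and
\cite[Proposition~10]{BRT}. Since Theorem~\ref{t:main} applies to small
classes as well, the lower bound also covers a concrete model.

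\begin{example}
The image restoration problem in \cite[Section~5.2]{BP} is to minimize
$\frac12\|Hx-z\|^2+\chi h_\mu(Wx)$, where $h_\mu$ is the separable
Huber loss. Suppose that $W$ is orthogonal and that the spectrum of
$H^{\top}H$ lies in $[\rho,1/\alpha]$, and set $\beta=\mu/\chi$. The
gradients of the first term form a stable class, and so do the
translates of the gradients of the second term. The first class
contains $\diag(\rho,1/\alpha)$. The second contains an operator whose
derivative is $\diag(1/\beta,0)$ on an open set. The previous proof
then gives $d=d_o$. A translation of the known second operator can be
moved into $z$ and the initial point. Hence, in the worst case over
these data, no method using gradient or proximal steps on the first
term has a rate below $\omega_o$, even with full knowledge of the
penalization.
\end{example}

\subsection{Comparison of the two problems}

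To compare the problems we measure the error on $\widehat{x}$. Starting
\eqref{e:T} from $z_0=x_0+\tau^*\cA x_0$ gives only
$\|z_0-[\widehat{p}]_{\tau^*}\|\le(1+\tau^*/\alpha)\|x_0-\widehat{x}\|$,
and this factor is unbounded as $\rho\to0$. We avoid it by increasing
the step-sizes gradually. Varying step-sizes are used in related
splittings in \cite{DY,LT}.

\begin{proposition}
\label{p:calls}
In the context of Problem~\ref{prob:coco} or Problem~\ref{prob:opt},
let $d$, $\omega$, and $\sigma^*$ be the corresponding constants. Set
$\sigma_k=\min\{2k(\alpha+\beta),\sigma^*\}$ and
$\tau_k=\sigma_k+2\beta$, let $x_0\in\HH$, and iterate
\begin{equation}
\label{e:algo}
(\forall k\in\NN)\quad
\begin{cases}
w_k=J_{\tau_k\cA}(x_k-\tau_k\cB x_k),\\
x_{k+1}=J_{\sigma_{k+1}\cB}(w_k-\sigma_{k+1}\cA w_k).
\end{cases}
\end{equation}
Then $x_k$ is computed with $2k+1$ calls and
$\|x_k-\widehat{x}\|\le e\,\omega^{k-2}\|x_0-\widehat{x}\|$. Moreover,
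for $\varepsilon\in\left]0,1\right[$, let $N(\varepsilon)$ be the least
total number of calls with which some method returns $x$ such that
$\EE\|x-\widehat{x}\|\le\varepsilon\|x_0-\widehat{x}\|$ on all
instances. Then
\begin{equation}
\label{e:N}
\frac{2}{d}\log\frac1\varepsilon-1\le N(\varepsilon)\le
\frac{2}{d}\Big(\log\frac1\varepsilon+1\Big)+7 .
\end{equation}
\end{proposition}

\begin{proof}
Only $\cB x_0$ needs a forward step, since
$\cM J_{\lambda\cM}=(\Id-J_{\lambda\cM})/\lambda$. Set
$p_k=(x_k,-\cB x_k)-\widehat{p}$, $q_k=(w_k,\cA w_k)-\widehat{p}$, and
$\delta_k=\|[p_k]_{-\sigma_k}\|$. Then \eqref{e:algo} reads
$[q_k]_{\tau_k}=[p_k]_{\tau_k}$ and
$[p_{k+1}]_{-\sigma_{k+1}}=[q_k]_{-\sigma_{k+1}}$. Since
$\tau_k-\sigma_{k+1}\ge-2\alpha$ and $\tau_k-\sigma_k=2\beta$,
cocoercivity and \eqref{e:id} yield
\[
\delta_{k+1}=\|[q_k]_{-\sigma_{k+1}}\|\le\|[q_k]_{\tau_k}\|
=\|[p_k]_{\tau_k}\|\le\delta_k .
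\]
For $k\ge k_0=\lceil\sigma^*/(2\alpha+2\beta)\rceil$, the step-sizes
are $(\tau^*,\sigma^*)$. The first inequality then gains the factor
$\omega$, by \eqref{e:sep} below with $\lambda_b=1$ and
$\lambda_a=\omega$. We have $\delta_0=\|x_0-\widehat{x}\|$, and
$\|x_k-\widehat{x}\|\le\delta_k$ because $\cB$ is monotone. Hence
$\|x_k-\widehat{x}\|\le\omega^{k-k_0}\|x_0-\widehat{x}\|$ for all $k$.

Recall that $\coth t\le1+1/t$ for $t>0$. By \eqref{e:wc} with
$s\le\alpha+\beta$, or by \eqref{e:wo}, we get
$\sigma^*\le\Lambda\le2(\alpha+\beta)(1+1/d)$. Thus $k_0\le1/d+2$,
which proves the error bound. The choice
$k=\lceil(\log(1/\varepsilon)+1)/d\rceil+2$ gives the upper bound in
\eqref{e:N}. A method with $N$ calls is a $\lceil N/2\rceil$-method, so
Theorem~\ref{t:main}\eqref{t:low} with $\gamma=0$ gives
$\omega^{(N(\varepsilon)+1)/2}\le\varepsilon$, which is the lower
bound.
\end{proof}

By \eqref{e:N}, the number of calls for Problem~\ref{prob:coco} divided
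by that for Problem~\ref{prob:opt} tends to $d_o/d_c$ as
$\varepsilon\to0$.

\begin{proposition}
\label{p:comp}
For all $\alpha>0$, $\beta>0$, and
$\rho\in\left]0,\alpha^{-1}\right[$, we have $1<d_o/d_c<2$. With the
other parameters fixed, the ratio tends to $2$ as $\beta\to0$ and to
$1$ as $\alpha\to0$.
\end{proposition}

\begin{proof}
The open half-circle with diameter $[\alpha,1/\rho]$ lies in the
interior of the first set in \eqref{e:lens}, so $d_c<d_o$. By
\eqref{e:wo} and \eqref{e:sinhc},
\[
\sinh^2\frac{d_o}{2}=\frac{\rho(\alpha+\beta)}{1-\alpha\rho}
<\frac{s+\beta}{s}\cdot\frac{\rho(s+\beta)}{1-s\rho}=\sinh^2d_c .
\]
Both sides have the same positive limit as $\beta\to0$. For small
$\alpha$ we have $s=\beta/(1+2\beta\rho)$ and $\cosh d_c=1+2\beta\rho$,
which is the limit of $\cosh d_o$ as $\alpha\to0$.
\end{proof}

The advantage of optimization observed in \cite{BP} is therefore a
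property of the problem. It comes from $\cA$ alone, because the two
choices of $\fB$ give sets with the same bounding half-line.
Table~\ref{tab} evaluates the rates for the parameters of the image
restoration experiment in \cite{BP}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Cocoercive equations}
&\multicolumn{2}{c|}{Smooth optimization}\\
$\beta$ & Best in \cite{BP} & Optimal $\omega_c$
& Best in \cite{BP} & Optimal $\omega_o$\\
\hline\hline
$0.1$ & $0.954$ (PRS) & $0.950$ & $0.910$ (PRS) & $0.906$\\
$25$ & $0.895$ (DRS) & $0.628$ & $0.895$ (DRS) & $0.622$\\
$1000$ & $0.185$ (FBS) & $0.0934$ & $0.185$ (FBS) & $0.0932$\\
\hline
\end{tabular}
\caption{Rates per pair of calls for $\alpha=1$ and
$\rho=0.0022$.\label{tab}}
\end{table}

\appendix

\section{Proof of Theorem~\ref{t:main}: geometry and upper bound}
\label{app:up}

We work with tangent vectors in place of chords, because the lower
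bound needs them. For a maximally monotone $\cM$, the map
$\pi\colon z\mapsto(J_{\cM}z,\pm(z-J_{\cM}z))$ is a Lipschitz
parametrization of $\gra(\pm\cM)$. By Rademacher's theorem it is
differentiable almost everywhere. A \emph{tangent} of $\pm\cM$ is a
vector $\pi'(z)h$, where $z$ is a point of differentiability and
$h\in\HH$. Multiples of tangents are tangents, and a direct sum of
tangents is a tangent of the direct sum. Let $\cT(\fA)$ and $\cT(-\fB)$
be the sets of points $\zeta(t)$ for regular tangents $t$. Tangents are
limits of rescaled chords, so these sets lie in the closures of
$\cG(\fA)$ and $\cG(-\fB)$. Steps 1 and 2 are written for $\fA$ and
hold equally for $-\fB$.

\emph{Step 1: $\cT(\fA)$ is nonempty.}
The Gram matrices of the tangents $(x,u)$ are positive semidefinite
$2\times2$ matrices, and their set is closed under addition. If all are
singular, they have a common null vector $(c_1,c_2)\neq0$. Then
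$c_1x+c_2u$, composed with $\pi$, has zero derivative almost
everywhere, so it is constant on each graph. This contradicts
$\cG(\fA)\neq\varnothing$.

\emph{Step 2: $\cT(\fA)$ is geodesically convex.}
Let $t_0$ and $t_1$ be regular tangents. A geodesic through
$\zeta(t_0)$ and $\zeta(t_1)$ has an equation
$c_0|\zeta|^2+c_1\re\zeta+c_2=0$, that is,
$c_0\|x\|^2+c_1\scal{x}{u}+c_2\|u\|^2=0$. The regular tangents
$t_\theta=\sqrt{1-\theta}\,t_0\oplus\sqrt{\theta}\,t_1$,
$\theta\in[0,1]$, satisfy this equation too. The continuous path
$\theta\mapsto\zeta(t_\theta)$ therefore covers the geodesic segment.

\emph{Step 3: nearest points.}
The set $\cT(\fA)$ lies in the disc $\{\re\zeta\ge\rho|\zeta|^2\}$, the
set $\cT(-\fB)$ lies in $\{\re\zeta\le0\}$, and one of them lies in
$\{|\zeta|\ge1/L\}$. Hence $|a|\le1/\rho$ and $|a-b|$ is bounded away
from $0$ for $(a,b)\in\cT(\fA)\times\cT(-\fB)$. Along a sequence
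minimizing $d_{\UH}(a,b)$, \eqref{e:cosh} gives
$\im a\,\im b\ge c|a-b|^2$ for some $c>0$. This bounds $|b|$ from
above, and then $\im a$ and $\im b$ from below. So the closures of the
two sets in $\UH$ contain a nearest pair $(a,b)$, with
$\re a>0\ge\re b$. Let $\tau$, $\sigma$, $\varphi$, and
$\lambda_a<\lambda_b$ be as in \eqref{e:phi}.

\emph{Step 4: separation.}
The closure of $\cT(\fA)$ is convex and $a$ is its nearest point to
$b$. A segment from $a$ to another of its points thus makes an angle of
at least a right angle with the segment $[a,b]$. The geodesic
perpendicular to $[a,b]$ at $a$ is $\{|\varphi|=\lambda_a\}$, so
$|\varphi|\le\lambda_a$ on $\cT(\fA)$. By \eqref{e:ratio},
$\|[t]_{-\sigma}\|\le\lambda_a\|[t]_\tau\|$ for every regular tangent
$t$. For any other tangent, apply this to $t\oplus\eta t_0$ with $t_0$
regular and let $\eta\to0$.

Now let $\cA\in\fA$. The map $F=[\pi(\cdot)]_\tau$ is a bi-Lipschitz
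bijection of $\HH$, with inverse
$J_{\tau\cA}+(\Id-J_{\tau\cA})/\tau$, and
$C_{\cA}=[\pi\circ F^{-1}(\cdot)]_{-\sigma}$. Bi-Lipschitz maps
preserve null sets, so the chain rule gives $\|C_{\cA}'\|\le\lambda_a$
almost everywhere. Hence the Lipschitz map $C_{\cA}$ is
$\lambda_a$-Lipschitz continuous. In the same way, $C_{\cB}$ is
$\lambda_b^{-1}$-Lipschitz continuous. Equivalently,
\begin{equation}
\label{e:sep}
\|[p]_{-\sigma}\|\le\lambda_a\|[p]_\tau\|\ \text{ for chords of }\cA,
\qquad
\|[p]_{-\sigma}\|\ge\lambda_b\|[p]_\tau\|\ \text{ for chords of }{-\cB}.
\end{equation}

\emph{Step 5: conclusion.}
By \eqref{e:sep}, $\cG(\fA)\subset\{|\varphi|\le\lambda_a\}$ and
$\cG(-\fB)\subset\{|\varphi|\ge\lambda_b\}$. The distance between these
two half-planes is attained only at the feet $(a,b)$ of their common
perpendicular. Since $a$ and $b$ lie in the closures of $\cG(\fA)$ and
$\cG(-\fB)$, they form the unique nearest pair. Thus
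$(\tau,\sigma)=(\tau^*,\sigma^*)$ and
\begin{equation}
\label{e:dtan}
d=d_{\UH}\big(\cT(\fA),\cT(-\fB)\big)=\log(\lambda_b/\lambda_a)>0.
\end{equation}
Part~\ref{t:up} follows, because $C_{\cB}\circ C_{\cA}$ is
$\lambda_a/\lambda_b$-Lipschitz continuous. \qed

\vspace{.2cm}
We record a consequence. There is a constant $c$, depending only on the
classes, such that
\begin{equation}
\label{e:stab}
(\forall p\in\HH^2)\quad\|p-\widehat{p}\|\le c\,\Delta(p),\quad
\text{where}\quad
\Delta(p)=\dist(p,\gra\cA)+\dist(p,\gra(-\cB)).
\end{equation}
Indeed, $q=p-\widehat{p}$ is within $\Delta(p)$ of a chord of each
graph. By \eqref{e:sep},
$\lambda_b\|[q]_\tau\|-c'\Delta(p)\le\|[q]_{-\sigma}\|\le
\lambda_a\|[q]_\tau\|+c'\Delta(p)$ for a constant $c'$. Since
$\lambda_a<\lambda_b$, this bounds $[q]_\tau$ and $[q]_{-\sigma}$, and
hence $q$.

\section{A lemma on random orthogonal matrices}
\label{app:haar}

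Let $O$ be uniformly distributed on the orthogonal group of $\RR^n$,
and let $v$ be an independent uniform unit vector. Consider a
randomized procedure that knows $v$ and works in rounds. In round $j$
it chooses $r_j$ and receives $O^{\top}r_j$, and then it chooses $s_j$
and receives $Os_j$. Limits and $o(1)$ terms below are in probability
as $n\to\infty$.

\begin{lemma}
\label{l:haar}
Let $K\in\NN$, let $(c_j)_{j\ge0}$ be an absolutely summable real
sequence, and set $y=\sum_{j\ge0}c_jO^jv$. For each $n$, let
$\widetilde{y}$ be the output of any procedure with $K$ rounds. Then
\[
\|y\|^2\to\sum_{j\ge0}c_j^2,\qquad\|y\|_\infty\to0,\qquad
\|\widetilde{y}-y\|^2\ge\sum_{j>K}c_j^2-o(1).
\]
\end{lemma}

\begin{proof}
Set $v_j=O^jv$, fix $M>K$, and for $n>3M$ set $\eta=\sqrt{3M/(n-3M)}$.
Add rounds $K+1,\dots,M$ with $r_j=s_j=0$. In round $j$, reveal also
$v_j=Ov_{j-1}$, after $s_j$ is chosen and before $Os_j$ is returned.

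At each moment, the revealed products determine $O$ on a subspace $X$,
spanned by the inputs of $O$ and the outputs of $O^{\top}$.
Conditionally on the past, the restriction of $O$ to $X^\perp$ is a
uniform isometry onto $(OX)^\perp$. This follows by induction on the
products. Indeed, a uniform isometry, or its inverse, sends a given
unit vector to a uniform one, and given this image it is a uniform
isometry between the orthogonal complements.

Let $\mathcal{F}_j$ be the information available just before $v_j$ is
revealed, including the seed. Let $X_j$ be the subspace at that moment,
and set $\epsilon_j=\|P_{X_j}v_{j-1}\|$, where $P$ denotes orthogonal
projection. Then
$v_j=OP_{X_j}v_{j-1}+(1-\epsilon_j^2)^{1/2}\xi_j$, where $\xi_j$ is
conditionally uniform on the unit sphere of $(OX_j)^\perp$. Hence, for
every $\mathcal{F}_j$-measurable subspace $Y$ of dimension at most
$3M$,
\begin{equation}
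\label{e:proj}
\EE\|P_Yv_j\|\le\EE\epsilon_j+\eta .
\end{equation}
This applies to $Y_j=X_j+\RR v_{j-1}+\RR s_j$, the subspace at the end
of round $j$. Next, $X_{j+1}=Y_j+\RR O^{\top}r_{j+1}$ is either $Y_j$
or $Y_j\oplus\RR\xi$. In the second case $\xi$ is uniform on the unit
sphere of $Y_j^\perp$, conditionally on a past that contains $v_j$.
Therefore $\EE\epsilon_{j+1}\le\EE\epsilon_j+2\eta$. Similarly
$\EE\epsilon_1\le\eta$. So the right side of \eqref{e:proj} is at most
$2M\eta$, which tends to $0$.

Taking $Y=\RR v_i$ with $i<j$ shows that $v_0,\dots,v_M$ are
asymptotically orthonormal. Set
$w=\widetilde{y}-\sum_{j\le K}c_jv_j$ and $r=\sum_{j>K}c_jv_j$. The
vector $w$ is $\mathcal{F}_{K+1}$-measurable, so $P_{\RR w}v_j\to0$ for
$K<j\le M$. The terms with $j>M$ have total norm at most
$\sum_{j>M}|c_j|$, and $M$ is arbitrary. We obtain the limit of
$\|y\|^2$, as well as $\|r\|^2\to\sum_{j>K}c_j^2$ and $P_{\RR w}r\to0$.
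The last claim follows from
$\|\widetilde{y}-y\|^2=\|w-r\|^2\ge\|r\|^2-\|P_{\RR w}r\|^2$.

Finally, $(SOS^{\top},Sv)$ has the law of $(O,v)$ for every orthogonal
$S$. Thus $y$ has a rotation invariant law. Its norm is at most
$\sum_j|c_j|$, so $\|y\|_\infty\to0$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}: lower bound}
\label{app:low}

Take any $a\in\cT(\fA)$ and $b\in\cT(-\fB)$. Let $\tau$, $\sigma$,
$\lambda_a$, and $\lambda_b$ now be associated with this pair through
\eqref{e:phi}, and set $\vartheta=\lambda_a/\lambda_b<1$. By
\eqref{e:dtan}, $\vartheta$ can be chosen arbitrarily close to
$\omega$, so it suffices to prove part~\ref{t:low} with $\vartheta$ in
place of $\omega$. We first treat methods of type (a), for which we set
$\iota=1$, and of type (b), for which we set $\iota=0$.

\emph{Step 1: two building blocks.}
We describe $p\in\HH^2$ by the coordinates
\[
(p_1;p_2)=\big([p]_\tau;\lambda_b^{-1}[p]_{-\sigma}\big).
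\]
This linear change of coordinates and its inverse have norms
independent of the dimension. It commutes with direct sums and with
isometries of $\HH$. By \eqref{e:ratio}, a tangent $t$ with
$\zeta(t)=a$ has orthogonal coordinates with
$\|t_2\|=\vartheta\|t_1\|$. A tangent with $\zeta(t)=b$ has orthogonal
coordinates of equal norms.

Translate the two graphs so that the points of tangency are at the
origin. Replace each by a direct sum of copies of itself, so that both
act on the same space $\RR^m$, and apply an isometry to each. By
stability, we obtain the graph $\Gamma_1$ of an operator in $\fA$ and
the graph $\Gamma_2$ of an operator in $-\fB$ such that, for all real
$\theta$,
\begin{equation}
\label{e:tan}
\dist\big(\theta(e_1;\vartheta e_2),\Gamma_1\big)
+\dist\big(\theta(e_1;e_2),\Gamma_2\big)\le|\theta|\,\psi(|\theta|).
\end{equation}
Here $e_1$ and $e_2$ are the first two basis vectors, and $\psi$ is
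nondecreasing with limit $0$ at $0$.

\emph{Step 2: the random instance.}
Let $\HH=\RR^{m\times n}$, and let $e_i\otimes y$ be the matrix whose
$i$th row is $y\in\RR^n$ and whose other rows vanish. Let $\Gamma_i^n$
be the direct sum of $n$ copies of $\Gamma_i$, one for each column. Let
$O$ and $v$ be as in Appendix~\ref{app:haar}, and set
$\overline{v}=R\sqrt{1-\vartheta^2}\,v$, where $R>0$ is chosen below.
Let $S_1$ be the isometry of $\HH$ that applies $O$ to the first row,
and let $S_2$ be the one that applies $O^\iota$ to the second row. Both
leave the other rows unchanged, and they act on $\HH^2$ componentwise.
Define
\begin{equation}
\label{e:hard}
\gra\cA=S_2\Gamma_1^n,\qquad
\gra(-\cB)=S_1\Gamma_2^n-(0;e_2\otimes\overline{v}),\qquad z_0=0.
\end{equation}
By stability, $\cA\in\fA$ and $\cB\in\fB$ for every value of $(O,v)$.

\emph{Step 3: the solution.}
Set
\[
y=\sum_{j\ge0}\vartheta^jO^{(1+\iota)j+1}\overline{v},\qquad
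y'=O^{\top}y=\vartheta O^\iota y+\overline{v},\qquad
p=(e_1\otimes y;\vartheta e_2\otimes O^\iota y).
\]
Then
\[
p=S_2(e_1\otimes y;\vartheta e_2\otimes y)
=S_1(e_1\otimes y';e_2\otimes y')-(0;e_2\otimes\overline{v}).
\]
Applying \eqref{e:tan} to each column gives
$\Delta(p)\le\psi(\|y\|_\infty)\|y\|+\psi(\|y'\|_\infty)\|y'\|$. This
tends to $0$ by Lemma~\ref{l:haar}, so \eqref{e:stab} yields
$\|p-\widehat{p}\|\to0$.

There is a pair $(\kappa_1,\kappa_2)\ne0$, independent of $n$, such
that $[q]_\gamma=\kappa_1q_1+\kappa_2q_2$ for all $q\in\HH^2$. Hence
\begin{equation}
\label{e:target}
\big\|[\widehat{p}]_\gamma-\kappa_1e_1\otimes y
-\kappa_2\vartheta e_2\otimes O^\iota y\big\|\to0 .
\end{equation}
We may assume $\varepsilon<1$. Choose $R$ such that
$R(\kappa_1^2+\vartheta^2\kappa_2^2)^{1/2}=1-\varepsilon/2$. Since
$\|y\|\to R$, we get $\|z_0-[\widehat{p}]_\gamma\|\to1-\varepsilon/2$.

\emph{Step 4: each call costs at most one round.}
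Both operators in \eqref{e:hard} have the form
$\cM=S\cM_0S^{\top}(\cdot-x_0)+u_0$, where $S\in\{S_1,S_2\}$, $\cM_0$
is deterministic, and $(x_0,u_0)$ depends only on $v$. For $\lambda>0$,
\[
J_{\lambda\cM}x=x_0+SJ_{\lambda\cM_0}S^{\top}(x-x_0-\lambda u_0).
\]
A call with any step-size, including $0$, is thus computed from $v$ by
one product with $O^{\top}$ followed by one product with $O$. If
$\iota=0$, then $\cA$ is deterministic, and knowing it gives no
information on $O$. In both cases the method is simulated by a
procedure with $K=(1+\iota)k$ rounds.

\emph{Step 5: conclusion.}
In the series for $y$ and $O^\iota y$, the terms with $j\ge k$ carry
powers of $O$ larger than $K$. The squares of their coefficients sum to
$R^2\vartheta^{2k}$. Apply Lemma~\ref{l:haar} to the first two rows of
the output $z$. With \eqref{e:target}, this gives
\[
\|z-[\widehat{p}]_\gamma\|\ge(1-\varepsilon/2)\vartheta^k-o(1).
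\]
For large $n$, the inequalities $\|z_0-[\widehat{p}]_\gamma\|\le1$ and
$\|z-[\widehat{p}]_\gamma\|\ge\vartheta^k-\varepsilon$ therefore hold
together with probability greater than $1-\varepsilon$. By Fubini's
theorem, the same is true for some fixed value of $(O,v)$, the
probability being over the seed alone. The first inequality does not
involve the seed, so this instance has the required properties.

For methods of type (c), use the coordinates
$(p_1;p_2)=(\lambda_a^{-1}[p]_{-\sigma};[p]_\tau)$. Then
$\|t_2\|=\vartheta\|t_1\|$ for the tangent at $b$, and
$\|t_2\|=\|t_1\|$ for the tangent at $a$. The argument with $\iota=0$
applies with $\gra\cA$ and $\gra(-\cB)$ exchanged. \qed

\section{Proof of Proposition~\ref{p:fixed}}
\label{app:fixed}

Set $D=\{\zeta\in\mathbb{C}\mid\re\zeta\ge\alpha,\
\re\zeta\ge\rho|\zeta|^2\}$ and
$\varphi(\zeta)=(\zeta-\sigma)/(\zeta+\tau)$. On $D$ we have
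$|\varphi|<1$, and $|\varphi|$ increases with $|\im\zeta|$ when
$\re\zeta=t$ is fixed. Its maximum is therefore attained on the arc
$|\zeta|^2=t/\rho$, $t\in[\alpha,1/\rho]$. There $|\varphi|^2$ is a
quotient of affine functions of $t$, so it is monotone. Hence
$\max_D|\varphi|=\omega(\sigma)\in\left]0,1\right[$.

\ref{p:f1}: A nonzero chord of $\cA$ either is regular with
$\zeta(p)\in D$, or satisfies $x=\zeta u$ for a real $\zeta\in D$. In
both cases $\|[p]_{-\sigma}\|\le\omega(\sigma)\|[p]_\tau\|$, so
$C_{\cA}$ is $\omega(\sigma)$-Lipschitz continuous. Since
$\tau-\sigma=2\beta$, \eqref{e:id} shows that $C_{\cB}$ is
nonexpansive.

\ref{p:f2}: Let $\zeta\in D$ be a maximizer of $|\varphi|$. For even
$n$, let $\HH=\RR^n=\mathbb{C}^{n/2}$ and $\cA\colon x\mapsto x/\zeta$.
Then $\cA\in\fA$, and $[p]_{-\sigma}=\omega(\sigma)U[p]_\tau$ on
$\gra\cA$, where $U$ is the multiplication by a complex number of
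modulus $1$. With $O$ and $v$ as in Appendix~\ref{app:haar} and $R>0$,
define
\[
\gra(-\cB)=\big\{p\in\HH^2\ \big|\
[p]_\tau=O\big(U^{\top}[p]_{-\sigma}+Rv\big)\big\}.
\]
This is an affine subspace of dimension $n$. By \eqref{e:id}, its
chords satisfy $\scal{x}{u}=-\beta\|u\|^2$. Hence $\cB$ is defined on
$\HH$ and is $\beta$-cocoercive. A call with step-size $\sigma$ asks
for the point of this subspace with a given value of $[p]_{-\sigma}$,
which takes one product with $O$. Moreover,
\[
[\widehat{p}]_\tau=R\sum_{j\ge0}\omega(\sigma)^jO^{j+1}v
\qquad\text{and}\qquad
[\widehat{p}]_\gamma=\frac{\zeta+\gamma}{\zeta+\tau}\,
[\widehat{p}]_\tau .
\]
Dividing the output by the known nonzero factor
$(\zeta+\gamma)/(\zeta+\tau)$ gives an estimate of $[\widehat{p}]_\tau$
with the same relative error. By Lemma~\ref{l:haar} with $K=k$, this
relative error is at least $\omega(\sigma)^k-o(1)$. Take $z_0=0$,
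choose $R$ so that $\|[\widehat{p}]_\gamma\|\to1-\varepsilon/2$, and
conclude as in Step~5 of Appendix~\ref{app:low}.

\ref{p:f3}: Let $a$, $s$, and $\Lambda$ be as in
Proposition~\ref{p:coco} and its proof, and set $\ell=\sigma+\beta$.
Then
\[
\omega(\sigma)^2\ge|\varphi(a)|^2
=\frac{\Lambda^2/\ell+\ell-2(s+\beta)}{\Lambda^2/\ell+\ell+2(s+\beta)}
\ge\frac{\Lambda-s-\beta}{\Lambda+s+\beta}=\omega_c^2 .
\]
The last inequality is strict unless $\ell=\Lambda$, that is, unless
$\sigma=\sigma^*$. Finally, $\sigma^*>0$, and for $\sigma=0$ the
maximum defining $\omega(0)$ is attained at $t=1/\rho$, with value
$1/(1+2\beta\rho)$. \qed

\end{document}
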